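# Necessary and Sufficient Sampling Schedules for Pattern Search with Ranking and Selection on Smooth Unconstrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattern search with ranking and selection (R&S) increases its sampling precision on a timetable that ignores the mesh size. We determine which timetables work for the poll-only algorithm with normal responses, among monotone schedules whose successive ratios converge. Two conditions are necessary and sufficient for almost sure convergence on smooth, strongly convex, unconstrained problems. They also ensure that refining subsequences of bounded runs have stationary limits on $C^1$ problems whose critical values have empty interior. If random selection does not tend to shrink the mesh, then $s_k$ samples per point suffice exactly when $s_k/\log^2k\to\infty$. Otherwise exponentially many are required. With Rinott's procedure and the published parameters of Sriver, Chrissis and Abramson, the algorithm minimizes $\|x-x^*\|^2$ with probability one in dimension five or more, and with probability zero in dimensions two, three and four.

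**Key words:** pattern search, ranking and selection, sample size, almost sure convergence

## 1 Introduction

We study the minimization of $f(x)=E[F(x,\omega)]$ over $\mathbb R^n$ when only simulated responses $F$ are available. The MGPS-RS algorithm of Sriver, Chrissis and Abramson [16] hands each poll set of a pattern search to an R&S procedure and moves to the point that is selected. The indifference zone $\delta_k$ and the significance level $\alpha_k$ follow a schedule fixed before the run. The mesh size $\Delta_k$ reacts to the selections, but the schedule never reacts to the mesh. This raises the question of exactly which schedules make the method converge.

Most analyses of stochastic direct search avoid the question by using feedback. Anderson and Ferris [2] make the noise vanish faster than the step, and Trosset [19] also ties replication to the progress of the search. The methods of [4, 8, 9] take on the order of $\Delta_k^{-4}$ samples per point. Rinaldi, Vicente and Zeffiro [14] lower this to $\Delta_k^{-2q}$ with $1<q\le2$. Their step sizes satisfy $\sum\Delta_k^q<\infty$, so their sample sizes still satisfy $\sum s_k^{-1/2}<\infty$. Sequential tests [7] and adaptive precision [1] let the observed comparisons decide how much to sample. Predetermined resampling has been studied for evolution strategies [3], but we know of no necessary and sufficient condition for pattern search.

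The answer depends on what the mesh would do if every selection were made uniformly at random. Let $B_k$ be this *blind* mesh size, and let $h_k$ be the scale of the estimation errors at iteration $k$. The two conditions are

$$\textbf{(C1)}\quad \sum_k \frac{B_k}{h_k}=\infty\ \text{ almost surely},\qquad\qquad \textbf{(C2)}\quad h_k\log k\to0 .$$

We prove the following for the poll-only algorithm on unconstrained $C^1$ problems, under the assumptions on responses and schedules listed in Section 4.

- If (C1) fails, then with positive probability the iterates never leave a prescribed neighborhood of the starting point.
- If (C1) holds and (C2) fails, then almost surely the iterates do not converge.
- If both hold and the critical values of $f$ have empty interior, then almost every bounded run has refining subsequences, and all their limit points are stationary. On strongly convex problems with Lipschitz gradient, the iterates converge to the minimizer almost surely.

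For example, when the mesh size is doubled on success and halved on failure, $\lceil\log^3(k+2)\rceil$ samples per point suffice, with no sufficient decrease test and no feedback. This concerns the sample size per iteration, and we make no claim about total work. The results also show that the convergence theorem of [16], which allows every geometric schedule, is false as stated.

Several ideas come from elsewhere. The logarithm of the step size is treated as a random walk in probabilistic direct search [10]. The closest precedent for the first item is the work of Huang and Zhang [13], who derive non-convergence from a random series of step sizes when function values are exact and directions are random. Behavior under random selection is a design criterion for evolution strategies [12]. Conditions resembling (C2) occur in simulated annealing [11] and stochastic approximation [6], and the hypothesis on critical values is borrowed from the latter.

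Section 2 reviews the ingredients, and Section 3 states the algorithm. Section 4 proves the characterization. Section 5 applies it to specific parameter choices, and Section 6 concludes.

## 2 Background

### 2.1 Pattern search

Let $d_1,\dots,d_{N-1}$ be distinct nonzero vectors that positively span $\mathbb R^n$ and lie in $G\mathbb Z^n$ for a nonsingular matrix $G$. Put $d_0=0$. The candidates at iteration $k$ are

$$Y_{kq}=X_k+\Delta_kd_q,\qquad q=0,\dots,N-1 .$$

The mesh is updated by fixed factors $\theta<1\le\gamma$, both integer powers of a rational number $\tau>1$. A *refining subsequence* consists of unsuccessful iterates along which $\Delta_k\to0$. We need one form of Torczon's lattice argument [18].

**Lemma 2.1** *For $R,\bar\Delta>0$ there is an integer $J$, independent of $f$, $X_0$ and $\Delta_0$, with the following property. If $X_k,\dots,X_l$ lie in a ball of radius $R$ and $\Delta_k,\dots,\Delta_{l-1}>\bar\Delta$, then at most $J$ of these iterates are distinct.*

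*Proof.* A move within the ball uses a mesh size in $(\bar\Delta,\,2R/\min_{q\ge1}\|d_q\|]$. The sizes used for moves therefore have the form $\Delta'\tau^i$ with $\Delta'>\bar\Delta$ and $0\le i\le i_0$, where $i_0$ is determined by this interval and $\tau$. If $t$ is the denominator of $\tau$, the iterates lie in $X_k+\Delta't^{-i_0}G\mathbb Z^n$. Distinct points of this set are at least $\bar\Delta t^{-i_0}/\|G^{-1}\|$ apart. ∎

### 2.2 Ranking and selection

We consider two procedures. Each draws fresh responses at all $N$ candidates and selects the lowest sample mean $\overline F_{kq}$. Each has a deterministic *resolution* $h_k$.

The *single-stage* procedure [5] takes $s_k$ responses per candidate. Its resolution is $h_k=s_k^{-1/2}$.

Rinott's *two-stage* procedure [15], which is the one implemented in [16], computes a sample variance $S_q^2$ from $n_0\ge3$ responses. It then brings the sample size up to

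$$\max\{n_0,\lceil S_q^2/h_k^2\rceil\},\qquad h_k=\delta_k/g_k .$$

Put $\nu=n_0-1$. For $\alpha_k<1-2^{1-N}$, Rinott's integral equation for $g_k>0$ can be written as

$$P\Big(\max_{1\le q<N}Z_q\sqrt{W_0^2+W_q^2}>g_k\Big)=\alpha_k. \tag{1}$$

Here the $Z_q$ are standard normal, the $W_q$ are distributed as $\sqrt{\nu/\chi^2_\nu}$, and all are independent.

## 3 The algorithm and its blind mesh

Figure 1 is MGPS-RS for continuous variables without the optional SEARCH step. With no categorical variables there is no EXTENDED POLL, so each iteration makes one R&S call.

> **Initialization:** Choose $X_0\in\mathbb R^n$, $\Delta_0>0$ and a schedule $\{h_k\}$.
>
> For $k=0,1,\dots$:
>
> 1. Apply the R&S procedure with resolution $h_k$, and let $Q_k=\arg\min_q\overline F_{kq}$.
> 2. Set $X_{k+1}=Y_{kQ_k}$. If $Q_k\ne0$ (*success*), set $\Delta_{k+1}=\gamma\Delta_k$. Otherwise (*failure*), set $\Delta_{k+1}=\theta\Delta_k$.

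*Figure 1: Pattern search with R&S.*

Let $I_0,I_1,\dots$ be independent and uniform on $\{0,\dots,N-1\}$. The *blind mesh* starts at $B_0=1$, with $B_{k+1}=\theta B_k$ if $I_k=0$ and $B_{k+1}=\gamma B_k$ otherwise. Its logarithm is a random walk with drift

$$\mu=\frac{\log\theta+(N-1)\log\gamma}{N}.$$

Divergence of the series in (C1) is a tail event. Hence the series converges almost surely (a.s.) whenever (C1) fails.

## 4 Proof of Convergence and Non-convergence

The following assumptions are in force throughout.

**A1:** $f$ is continuously differentiable on $\mathbb R^n$.

**A2:** Given the past, responses are independent and normal with mean $f(x)$ and standard deviation $\sigma(x)$. The function $\sigma$ is Lipschitz and lies between two positive constants.

**A3:** The sequence $h_k$ is nonincreasing and tends to zero, and $\lambda=\lim\log(h_k/h_{k+1})$ exists in $[0,\infty]$. For the two-stage procedure, also $\sum h_k<\infty$.

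Assumption A2 allows unknown and unequal variances. For the single-stage procedure, A3 admits polylogarithmic, polynomial and exponential sample sizes. For the two-stage procedure it implies (C2), and it admits the geometric schedules of [16], as Lemma 5.1 will show.

By the strong law of large numbers, (C1) holds if $\mu+\lambda>0$ and fails if $\mu+\lambda<0$. It also holds whenever $\mu\ge0$, since then $\limsup B_k=\infty$ a.s.

We write $\mathcal F_k$ for the history before the responses of iteration $k$ are drawn. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 4.1 Comparison with Blind Selection

Write $\overline F_{kq}=f(Y_{kq})+h_k\varepsilon_{kq}$, and define

$$\xi_k=2\max_q|\varepsilon_{kq}|,\qquad w_k=\max_q|f(Y_{kq})-f(X_k)|,\qquad u_k=\Delta_k/h_k .$$

Because the lowest sample mean is selected,

$$f(X_{k+1})\le\min_qf(Y_{kq})+h_k\xi_k\le f(X_k)+h_k\xi_k. \tag{2}$$

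**Lemma 4.1** *The following hold conditionally on $\mathcal F_k$, uniformly in $k$.*

*(a) $E\xi_k\le C$. For the single-stage procedure, $Ee^{2\xi_k}\le C$.*

*(b) For each $M\ge0$ there is $c_M\in(0,1)$ such that any candidate whose value is within $Mh_k$ of the best is selected with probability at least $c_M$.*

*(c) The total variation distance from the law of $Q_k$ to the uniform law is at most $C(w_k/h_k+\Delta_k)$ for the single-stage procedure, and at most $C(w_k/h_k+h_k)$ for the two-stage procedure.*

*(d) For the two-stage procedure, $(\varepsilon_{kq})_q$ is within total variation distance $Ch_k$ of a vector of independent Student $t_\nu$ variables.*

*Proof.* The errors are independent across candidates. In the single-stage case, $\varepsilon_{kq}=\sigma(Y_{kq})Z_q$ with $Z_q$ standard normal.

In the two-stage case, put $V_q=S_q^2/\sigma(Y_{kq})^2\sim\chi_\nu^2/\nu$. The first-stage mean is independent of $S_q$, so, as in Stein [17],

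$$\varepsilon_{kq}=Z_q/\sqrt{V_q'},\qquad V_q\le V_q'\le V_q+Ch_k^2 .$$

Here $V_q'$ is the final sample size times $h_k^2/\sigma(Y_{kq})^2$, and $Z_q$ is standard normal and independent of $V_q$. Since $\nu\ge2$, we have $EV_q^{-1/2}<\infty$. These representations give (a).

They also bound $P(\varepsilon_{kq}<-M)$ below by a positive constant. Each other error is positive with probability $1/2$, which gives (b).

The total variation distance between centered normal laws of variances $1/V$ and $1/V'$, where $V\le V'$, is at most $1-\sqrt{V/V'}\le\sqrt{(V'-V)/V}$. Taking expectations gives (d).

For (c), consider the vector $((\overline F_{kq}-f(X_k))/h_k)_q$. In the single-stage case, replacing its means by zero and its standard deviations by $\sigma(X_k)$ changes its law by at most $C(w_k/h_k+\Delta_k)$. In the two-stage case, apply (d) and then remove the shifts, at a further cost of $Cw_k/h_k$. In both cases the resulting components are independent and identically distributed, so the minimizing index is uniform. ∎

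We now construct the $I_k$ on the same probability space as the algorithm, by maximally coupling $I_k$ with $Q_k$ given $\mathcal F_k$ and including $I_k$ in $\mathcal F_{k+1}$. The sequence $(I_j)_{j\ge k}$ is then independent of $\mathcal F_k$. Call $j$ a *mismatch* if $Q_j\ne I_j$.

Put $e_j=0$ for the single-stage procedure and $e_j=h_j$ for the two-stage procedure, so that $\sum e_j<\infty$. In the single-stage case $\Delta_j\le u_j$. Thus for every $L$ there is $C_L\ge1$ such that

$$w_j\le L\Delta_j\quad\Longrightarrow\quad P(Q_j\ne I_j\mid\mathcal F_j)\le C_L(u_j+e_j). \tag{3}$$

**Lemma 4.2** *Fix $k$ and $\eta>0$, and let $b_j\ge0$ be $\mathcal F_j$-measurable. Suppose that on an event $A\in\mathcal F_k$ we have $P(Q_j\ne I_j\mid\mathcal F_j)\le b_j$ whenever $[k,j)$ contains no mismatch and $b_k+\dots+b_j\le\eta$. Then on $A$,*

$$P\Big(\text{no mismatch in }[k,\infty)\text{ and }\sum_{j\ge k}b_j\le\eta\ \Big|\ \mathcal F_k\Big)\ge P\Big(\sum_{j\ge k}b_j\le\eta\ \Big|\ \mathcal F_k\Big)-\eta .$$

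*Proof.* The probability that the first mismatch occurs at some $j$ with $b_k+\dots+b_j\le\eta$ is at most the expectation of $\sum_jb_j\mathbf 1\{b_k+\dots+b_j\le\eta\}$. This sum is at most $\eta$. ∎

### 4.2 Mesh Size Behavior

When (C1) fails, the mesh can fall below the resolution and stay there.

**Proposition 4.3** *Suppose that (C1) fails. For every $X_0$, $\Delta_0$ and $r>0$, the event $\sum_k\|X_{k+1}-X_k\|\le r$ has positive probability. Its probability tends to one as $\Delta_0\to0$.*

*Proof.* Choose $L$ so that $w_j\le L\Delta_j$ whenever $\|X_j-X_0\|\le r$ and $\Delta_j\le1$. Fix $a>0$. Let $A_k$ be the event that the first $k$ steps have total length at most $r/2$ and that $\Delta_k\le a\theta^k$. For $j\ge k$ put

$$b_j=C_L\Big(\frac{a\theta^kB_j}{B_kh_j}+e_j\Big).$$

These variables are independent of $\mathcal F_k$. Since $B_k\ge\theta^k$, their sum is bounded by the tail of an a.s. convergent series, so it tends to zero as $k\to\infty$.

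On $A_k$, if $[k,j)$ contains no mismatch, then $C_L(u_j+e_j)\le b_j$, and in particular $\Delta_j\le h_0b_j$. Take $\eta<1/2$ so small that $h_0\eta\le1$ and $h_0\eta\max_q\|d_q\|\le r/2$. Then (3) verifies the hypothesis of Lemma 4.2. For large $k$, the whole path therefore has length at most $r$ with conditional probability at least $1-2\eta$ on $A_k$.

For $a=\Delta_0$, the event $A_k$ occurs if the first $k$ iterations fail, which has positive probability by Lemma 4.1(b). For $a=1$ and fixed $k$, the event $A_k$ is certain once $\Delta_0$ is small enough. Since $\eta$ can be arbitrarily small, both claims follow. ∎

When (C1) holds, little distance is traveled while the mesh is far below the resolution.

**Lemma 4.4** *Assume (C1) and fix $L$. There are $\epsilon\in(0,1)$, $\Gamma>1$, $C$ and $k_0$ with the following properties.*

*(a) Every successful iteration $j\ge k_0$ has $u_{j+1}\ge\Gamma u_j$.*

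*(b) Let $k_0\le T\le T'\le\infty$ be stopping times such that $u_j<\epsilon$ and $w_j\le L\Delta_j$ for $T\le j<T'$. Then $E[\sum_{T\le j<T'}u_j\mid\mathcal F_T]\le C$.*

*Proof.* Condition (C1) implies $\mu+\lambda\ge0$, so Jensen's inequality gives $e^{-\lambda}\le e^\mu<EB_1<\gamma$. Choose $e^{-\lambda}<\rho_1<\rho_2<EB_1$. For large $j$ we have $h_{j+1}\le\rho_1h_j$, which proves (a) with $\Gamma=\gamma/\rho_1$.

Let $T\le j<T'$. If $\epsilon$ is small and $k_0$ is large, (3) gives $E[\Delta_{j+1}/\Delta_j\mid\mathcal F_j]\ge\rho_2$. Put $\tilde u_i=\min\{u_i,\Gamma\epsilon\}$. Then $\tilde u_j=u_j$ and $\tilde u_{j+1}\ge u_j\Delta_{j+1}/(\rho_1\Delta_j)$, so

$$E[\tilde u_{j+1}-\tilde u_j\mid\mathcal F_j]\ge(\rho_2/\rho_1-1)\,u_j .$$

Sum over $j$ and use $0\le\tilde u_i\le\Gamma\epsilon$. ∎

A mesh that keeps recovering gives the noise repeated chances to carry the iterates away. This is why (C2) is needed.

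**Proposition 4.5** *If (C1) holds and (C2) fails, then with probability one $\{X_k\}$ does not converge.*

*Proof.* By A3 the procedure is single-stage and $\lambda=0$. Hence $\mu\ge0$. There is $c_*>0$ such that $h_k\log k\ge c_*$ for infinitely many $k$. Below, $k$ tends to infinity through these indices.

Fix $R$. Choose $L$ so that $f$ is $L$-Lipschitz on $\{\|x\|\le R\}$ and $w_j\le L\Delta_j$ whenever $\|X_j\|\le R$ and $\Delta_j\le1$. Take $\epsilon$ and $k_0$ from Lemma 4.4. Let $U\subset\{\|x\|\le R\}$ be a ball of radius $\eta$, let $k_1\ge k_0$, and put

$$\zeta=\inf\{j\ge k_1:X_j\notin U\text{ or }\Delta_j>1\}.$$

We show that $\zeta<\infty$ a.s. if $\eta$ is below a threshold that does not depend on $U$ or $k_1$. This suffices: if $X_j$ converges then $\Delta_j\to0$, so the event of convergence is covered by countably many events $\{\zeta=\infty\}$.

*Step 1: an escape route.* Let $T=\min\{\zeta,\lfloor k/2\rfloor\}$. Call $j\in[k_1,T)$ *active* if $u_j\ge\epsilon$. From an active index, prescribe the selections in two phases.

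- Until the mesh size is first at most $h_k$, select a best candidate if it improves $f$ by at least $h_k$, and select the incumbent otherwise.
- From then on, move along $d_1$ if the mesh size is at most $h_k$, and select the incumbent otherwise.

The mesh size stays at least $\min\{\epsilon,\theta\}h_k$, and in the second phase it stays at most $\gamma h_k$. Before time $\min\{\zeta,k\}$, each prescribed candidate is thus within $Mh_k$ of the best, where $M=\max\{1,2L\gamma\}$. Since the schedule is nonincreasing, it is selected with probability at least $c_M$.

Both phases together can make at most $C\eta/h_k$ moves without leaving $U$. The mesh size starts at most at $1$, so its lower bound limits the number of failures to $C(\eta/h_k+\log(1/h_k)+1)$. The route therefore reaches $\zeta$ within $H$ steps, for a deterministic

$$H\le C(\eta\log k+\log\log k),$$

where $C$ does not depend on $\eta$. For small $\eta$ and large $k$, we have $Hc_M^{-H}\le k^{1/4}$.

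*Step 2: few mismatches.* Let $\mathcal A$ be the number of active indices. By Step 1,

$$H\ge\sum_jP(j<\zeta\le j+H)\ge c_M^H\,E\mathcal A,$$

so $E\mathcal A\le k^{1/4}$. The other indices of $[k_1,T)$ form at most $\mathcal A+1$ intervals, and Lemma 4.4(b) applies to each. By (3), the number $\mathcal M$ of mismatches in $[k_1,T)$ satisfies $E\mathcal M\le Ck^{1/4}$.

*Step 3: many mismatches are needed.* On $\{\zeta=\infty\}$, for $k_1\le j\le k/2$,

$$0\ge\log\Delta_j\ge\log(\Delta_0\theta^{k_1})+\log(B_j/B_{k_1})-\mathcal M\log(\gamma/\theta).$$

The walk $\log(B_j/B_{k_1})$ has nonnegative drift and positive variance. By Donsker's theorem, its maximum over this range exceeds $k^{1/3}$ with probability tending to one. Markov's inequality now gives $P(\zeta=\infty)\le Ck^{1/4-1/3}+o(1)$, which tends to zero. ∎

### 4.3 Main Results

Call a compact set $K$ a *descent set*, with constants $0<\kappa\le L$ and $\bar\Delta>0$, if for all $x\in K$ and $0<\Delta\le\bar\Delta$,

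$$\min_qf(x+\Delta d_q)\le f(x)-\kappa\Delta,\qquad\max_q|f(x+\Delta d_q)-f(x)|\le L\Delta .$$

By A1 and positive spanning, every compact set without stationary points is a descent set. Given such a set, define

$$\zeta_k=\inf\{j\ge k:X_j\notin K\text{ or }\Delta_j>\bar\Delta\},$$

$$\phi_j=\big(f(X_{j+1})-f(X_j)+\kappa\Delta_j/2\big)_+,\qquad\Xi_k=\sum_{k\le j<\zeta_k}\phi_j .$$

For finite $l$ with $k\le l\le\zeta_k$, it follows that

$$f(X_l)\le f(X_k)-\frac\kappa2\sum_{k\le j<l}\Delta_j+\Xi_k. \tag{4}$$

The next lemma shows that the error in (4) is of the order of one resolution, however many incorrect selections occur.

**Lemma 4.6** *Assume (C1). Let $K$ be a descent set, and take $k_0$ from Lemma 4.4. For $k\ge k_0$ we have $\zeta_k<\infty$ a.s. For the single-stage procedure we also have $E\exp(c\,\Xi_k/h_k)\le C$, where $c$ and $C$ depend on $f$ and $K$ only through $\kappa$ and $L$.*

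*Proof.* For $k\le j<\zeta_k$, the descent property and (2) give

$$\phi_j\le2Lh_ju_j,\qquad\phi_j\le h_j(\xi_j-\kappa u_j/2)_+ . \tag{5}$$

Call step $j$ *bad* if $\phi_j>0$. A step that is not bad is a success, and a step that selects a best candidate is not bad.

Divide $[k,\zeta_k)$ into cycles. Each cycle begins with a *wait*, possibly empty, that lasts while $u_j<\epsilon$. It continues with a *run* that ends with its first bad step. Both are cut off at $\zeta_k$.

Every wait ends a.s. Indeed, on the event that it does not, $\sum u_j<\infty$ a.s. by Lemma 4.4(b). By (3) and the conditional Borel–Cantelli lemma, there are then finitely many mismatches. So $\Delta_j/B_j$ is eventually constant and $\sum B_j/h_j<\infty$, which has probability zero by (C1).

At step $i=0,1,\dots$ of a run, Lemma 4.4(a) gives $u_j\ge\epsilon\Gamma^i$. By (5) and Lemma 4.1(a,b), this step is not bad with conditional probability at least $\max\{c_0,1-C\Gamma^{-i}\}$. The product $p$ of these numbers is positive.

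A run with no bad step reaches $\zeta_k$ in finite time, because its mesh size does not decrease and $f$ is bounded on $K$. Hence every cycle is finite, and each is the last with conditional probability at least $p$. This proves that $\zeta_k<\infty$ a.s.

Now consider the single-stage procedure, and let $\Lambda$ be the contribution of one cycle to $\Xi_k/h_k$. By (5), the wait contributes at most $2L\sum u_j$. From any stopping time in the wait, Lemma 4.4(b) shows that the rest of the sum $\sum u_j$ exceeds a fixed constant with probability at most $1/2$. Its terms are less than one, so it has a uniform exponential tail.

The run contributes only at its bad step. The contribution there is at most $\xi_j$, and $\xi_j>\kappa\epsilon\Gamma^i/2$. By Lemma 4.1(a), the exponential of the run's contribution has mean at most

$$1+C\sum_i\exp(-\kappa\epsilon\Gamma^i/2)<\infty .$$

For small $c$, therefore, $Ee^{c\Lambda}\le1+p/2$ given the history at the start of the cycle. It follows that $E[e^{c\Lambda};\text{the cycle is not the last}]\le1-p/2$. Summing over the number of cycles gives

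$$E\exp(c\,\Xi_k/h_k)\le\sum_{i\ge0}(1-p/2)^i(1+p/2)<\infty. \qquad ∎$$

A *crossing of $[a,b]$ in $K$* is a pair $k\le l$ such that $f(X_{k-1})<a$ and $f(X_l)>b$, while $X_j\in K$ and $a\le f(X_j)\le b$ for $k\le j<l$.

**Lemma 4.7** *Assume (C1) and use the single-stage procedure. Let $K$ be a descent set inside a ball of radius $R$, and let $0<b-a\le\kappa\bar\Delta/(2\gamma)$. For $k_1\ge k_0$, the probability of a crossing with $k>k_1$ is at most*

$$C\sum_{j\ge k_1}e^{-c/h_j}. \tag{6}$$

*The constants depend on $f$, $K$, $a$ and $b$ only through $\kappa$, $L$, $\bar\Delta$, $R$ and $b-a$.*

*Proof.* Take $J$ from Lemma 2.1, and put $\eta=b-a$ and $\beta=\eta/(2J+2)$. By Lemmas 4.1(a) and 4.6, outside an event of probability at most (6) we have

$$h_j\xi_j\le\beta\quad\text{and}\quad\Xi_j\le\eta/2\qquad\text{for all }j\ge k_1 .$$

Suppose that these bounds hold and that $(k,l)$ is a crossing with $k>k_1$. By (2), no step from $k_1$ on raises $f$ by more than $\beta$. Thus $f(X_k)<a+\beta$ and $k<l$.

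Let $j$ be the first index in $[k,l)$ with $\Delta_j\le\bar\Delta$, or let $j=l-1$ if there is none. At most $J$ of $X_k,\dots,X_j$ are distinct. The running maximum of $f$ can increase only at a new point, so $f(X_j)<a+J\beta$. If there was no such index, then $f(X_l)<a+(J+1)\beta<b$, a contradiction.

Otherwise we claim that $\zeta_j\ge l$. If not, then $i=\zeta_j-1$ satisfies $\bar\Delta/\gamma<\Delta_i\le\bar\Delta$, and (2) gives

$$f(X_{i+1})\le b-\kappa\bar\Delta/\gamma+\beta<a,$$

although $i+1<l$. So (4) applies, and $f(X_l)<a+J\beta+\eta/2<b$. This is again a contradiction. ∎

**Theorem 4.8** *Assume A1–A3, (C1) and (C2). Suppose also that the set of critical values of $f$ has empty interior, or that $\sum h_k<\infty$. Then, almost surely on the event that the iterates are bounded:*

*(a) $f(X_k)$ converges;*

*(b) a refining subsequence exists;*

*(c) $\nabla f(\hat x)=0$ whenever $X_k\to\hat x$ and $\Delta_k\to0$ along a subsequence.*

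The condition on critical values holds for convex $f$ and, by Sard's theorem, for $f\in C^n$.

*Proof.* If $\sum h_k<\infty$, then $\sum h_k\xi_k<\infty$ a.s. In this case (2) gives (a), and (5) gives $\Xi_k\to0$ for each descent set.

Otherwise the procedure is single-stage. By (C2), $\sum_je^{-c/h_j}<\infty$ for every $c>0$. Lemmas 4.1(a) and 4.6 then give $h_k\xi_k\to0$ and $\Xi_k\to0$ a.s., for each descent set.

To prove (a) in this case, suppose that $\|X_k\|\le R$ for all $k$, with $R$ an integer, and that $\liminf f(X_k)<\limsup f(X_k)$. The values of $f$ at stationary points of this ball form a compact set with empty interior. Some rational interval strictly between the two limits avoids this set, and its preimage in the ball is a descent set $K$. A sufficiently short rational subinterval is then crossed in $K$ infinitely often. By Lemma 4.7, this has probability zero for each of the countably many choices.

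For (b), suppose that $\inf\Delta_k>0$. Bounded iterates have bounded mesh sizes, because the mesh grows only after a move. By Lemma 2.1, the pair $(X_k,\Delta_k)$ takes finitely many values, so $f(X_k)$ is eventually constant.

Among the pairs visited infinitely often, take $(x,\Delta)$ with the least $\Delta$. By (2) and $h_k\xi_k\to0$, the point $x$ is a best candidate in its own poll set. Each visit therefore fails with probability at least $c_0$. Only countably many pairs are reachable, so the conditional Borel–Cantelli lemma shows that $(x,\theta\Delta)$ is a.s. visited infinitely often. This contradicts the choice of $\Delta$. Hence $\inf\Delta_k=0$, and the failures that produce new minimum mesh sizes form a refining subsequence.

For (c), suppose that $\nabla f(\hat x)\ne0$. Choose a closed ball $K$, with rational center and radius, that has $\hat x$ in its interior and contains no stationary point. For large $k$ in the subsequence, Lemma 4.6 gives $k<\zeta_k<\infty$. At time $\zeta_k$, either the iterate has left $K$ or $\Delta_{\zeta_k-1}>\bar\Delta/\gamma$. In both cases $\sum_{k\le j<\zeta_k}\Delta_j$ is bounded away from zero. Since $\Xi_k\to0$, inequality (4) contradicts (a). ∎

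**Theorem 4.9** *Assume A2 and A3. Let $f$ be strongly convex with Lipschitz gradient and minimizer $x^*$. If (C1) and (C2) hold, then $X_k\to x^*$ a.s. from every starting point. Conversely, if $X_k\to x^*$ a.s. for some $X_0\ne x^*$ and some $\Delta_0$, then (C1) and (C2) hold.*

*Proof.* The converse follows from Propositions 4.3 and 4.5. For the direct statement, it suffices to show that the iterates are a.s. bounded, since Theorem 4.8 then gives $f(X_k)\to f(x^*)$. If $\sum h_k<\infty$, boundedness follows from (2).

Otherwise the procedure is single-stage. Normalize so that $x^*=0$ and $f(0)=0$. For $A\ge1$, view the run in the units

$$X_k'=X_k/\sqrt A,\qquad\Delta_k'=\Delta_k/\sqrt A,\qquad f_A(y)=f(\sqrt A\,y)/A,\qquad h_k'=h_k/A .$$

The function $f_A$ has the same convexity and smoothness constants as $f$. Hence $\{1\le f_A\le2\}$ is a descent set whose constants and radius do not depend on $A$.

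The errors $\varepsilon_{kq}$, the ratios $w_k/h_k$ and $h_{k+1}/h_k$, and condition (C1) are unchanged. Moreover $\Delta_k\le\Delta_k'/h_k'$, so (3) holds in the new units with the same constant. Lemmas 4.4, 4.6 and 4.7 therefore apply with constants, including $k_0$, that do not depend on $A$.

For large $A$ we surely have $f(X_{k_0})<A$. Applying Lemma 4.7 to a short interval $[1,b]$ gives

$$P\Big(\sup_{k\ge k_0}f(X_k)>2A\Big)\le C\sum_je^{-cA/h_j}.$$

By (C2) and dominated convergence, the right side tends to zero as $A\to\infty$. ∎

## 5 Computational Issues

### 5.1 Sample Size Control

This subsection reads off consequences of Theorem 4.9, for the problems treated there.

Consider first the single-stage procedure with $\mu\ge0$. This includes the choice $\gamma=2$, $\theta=1/2$ in every dimension. Convergence then holds exactly when $s_k/\log^2k\to\infty$.

If $\sigma\le\bar\sigma$, a union bound shows that $s_k=\lceil4\bar\sigma^2\delta_k^{-2}\log(N/\alpha_k)\rceil$ meets the indifference-zone guarantee. With this choice, a constant $\alpha_k$ works when $\delta_k=\log^{-2}(k+2)$. The schedule $\alpha_k=(k+2)^{-2}$, $\delta_k=\log^{-1/4}(k+2)$ does not. So summability of $\alpha_k$ is neither necessary nor sufficient, even when $\delta_k\to0$.

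If $\mu<0$, convergence requires $s_k\ge e^{(2|\mu|-o(1))k}$. Condition (C1) also resolves the boundary. Suppose that $h_k\sim\exp(\mu k+b\sqrt{2k\log\log k})$. By the law of the iterated logarithm, (C1) holds for $b<b_*$ and fails for $b>b_*$, where

$$b_*=\frac{\sqrt{N-1}}{N}\log(\gamma/\theta).$$

For Rinott's procedure, the growth of $g_k$ contributes to $\lambda$.

**Lemma 5.1** *Let $\delta_k=\delta_0\rho_\delta^k$ and $\alpha_k=\alpha_0\rho_\alpha^k$, with $\rho_\delta,\rho_\alpha\in(0,1)$ and $0<\alpha_0<1-2^{1-N}$. Then the two-stage procedure satisfies A3 with*

$$\lambda=\log(1/\rho_\delta)+\nu^{-1}\log(1/\rho_\alpha).$$

*Proof.* In (1), $P(W_q>x)\sim a_\nu x^{-\nu}$ for some $a_\nu>0$. For fixed $\eta>0$, two of the $W_q$ exceed $\eta g$ with probability $O(g^{-2\nu})$, so only the cases with one large $W_q$ contribute to leading order. Given the $Z_q$, the probability in (1) at level $g$, multiplied by $g^\nu$, therefore tends to

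$$a_\nu\Big(\sum_q(Z_q)_+^\nu+\max_q(Z_q)_+^\nu\Big).$$

It is also bounded by $C\max_q|Z_q|^\nu$. Dominated convergence gives $g_k\sim c\,\alpha_k^{-1/\nu}$. Since $g_k$ is increasing, the claim follows. ∎

### 5.2 The Published Parameters

The experiments in [16] use the directions $[I,-I]$, no SEARCH step, and Rinott's procedure with

$$\theta=\tfrac12,\quad\gamma=1,\quad n_0=5,\quad\delta_0=100,\quad\alpha_0=0.8,\quad\rho_\delta=\rho_\alpha=0.95. \tag{7}$$

Here $\mu=-\log2/(2n+1)$ and $\lambda=\frac54\log(1/0.95)=0.0641\ldots$. This value of $\lambda$ lies between $\log2/11=0.0630\ldots$ and $\log2/9=0.0770\ldots$. So, for $n\ge2$, condition (C1) holds exactly when $n\ge5$. In lower dimensions the resulting failure can be certain.

**Theorem 5.2** *Let $f(x)=\|x-x^*\|^2$, assume A2, and use the directions $[I,-I]$ and the parameters (7). For every $X_0$ and $\Delta_0$, the iterates converge a.s. when $n\ge2$. Their limit is $x^*$ with probability one if $n\ge5$, and with probability zero if $n\in\{2,3,4\}$.*

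*Proof.* The case $n\ge5$ follows from Theorem 4.9. Let $2\le n\le4$ and $x^*=0$. We consider only indices large enough that $e^{0.06}\le h_j/h_{j+1}\le e^{0.065}$. Put

$$v_k=\Delta_k(\|X_k\|_\infty+\Delta_k)/h_k,\qquad z_k=\sum_{i=1}^n\Big\lceil\frac{|X_{k,i}|}{\Delta_k}-\frac12\Big\rceil .$$

Then $w_k\le2h_kv_k$, and $z_k$ is a nonnegative integer.

*Step 1: there is a constant $M$ such that a.s. $v_k\le M$ infinitely often.* A *level* is a maximal block of iterations with the same mesh size. Condition on $\mathcal F_k$, where $k$ starts a level, and let $k'$ start the next one.

A move that strictly improves $f$ lowers $z$ by one, and any other move raises $z$ by at most one. If the level contains $H$ non-improving moves, then $k'-k\le z_k+2H+1$.

With independent, identically distributed errors, a candidate no better than the incumbent is selected no more often than the incumbent. This is seen by exchanging their two errors. By Lemma 4.1(d),

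$$P(\text{non-improving move at }j\mid\mathcal F_j)\le2n\,P(Q_j=0\mid\mathcal F_j)+Ch_j .$$

A level contains at most one failure, so summing over it gives $EH\le2n+Ch_k$. Thus

$$E(k'-k)\le z_k+4n+1+Ch_k. \tag{8}$$

Call a failure at $j$ *premature* if $\|X_j\|_\infty>\frac34\Delta_j$. The best candidate then improves $f$ by $\Delta_j(2\|X_j\|_\infty-\Delta_j)\ge\frac27h_jv_j$. By (2) and Lemma 4.1(a), a premature failure at $j$ has conditional probability at most $C/v_j$. Each move has length $\Delta_k$, so within the level

$$v_j\ge v_k\,\frac{e^{0.06(j-k)}}{1+j-k}. \tag{9}$$

If the failure that ends the level is not premature, then $z_{k'}\le n$. If it is premature and occurs at $j$, then $z_{k'}\le2z_j+n\le2(z_k+j-k)+n$. Summing over $j$ with (9) gives

$$Ez_{k'}\le n+C(z_k+1)/v_k. \tag{10}$$

Define $\Phi_k=\log(\Delta_k^2/h_k)+0.066\,z_k$. By (8) and (10),

$$E(\Phi_{k'}-\Phi_k)\le-\log4+0.065(4n+1)+0.066\,n-0.001\,z_k+\frac{C(z_k+1)}{v_k}+Ch_k .$$

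For $n\le4$, the first three terms sum to less than $-0.017$. The drift is therefore at most $-0.01$ when $v_k>M$, provided that $M$ and $k$ are large.

Since $\|X_k\|_\infty\le(z_k+\frac12)\Delta_k$, we have $\Phi_k\ge\log v_k-C$. By (9), we also have $v_{k'}\ge cv_k$. Starting from a level with $v_k>M$, the value of $\Phi$ is thus bounded below up to and including the first level that starts with $v\le M$. By the negative drift, this level is reached a.s.

*Step 2: a.s. there are finitely many mismatches.* Suppose that $v_k\le M$. By Lemma 4.1(b), a failure has probability at least $c_{2M}$, and it multiplies $v$ by at most $e^{0.065}/2<1$. For any fixed $v_*>0$, a state with $v\le v_*$ is therefore reached with probability bounded below.

Now suppose that $v_k\le v_*$. As long as $[k,j)$ contains no mismatch,

$$v_j\le\hat v_j:=v_*(1+j-k)\,e^{0.065(j-k)}B_j/B_k .$$

Because $\mu+0.065<0$, the sum $\sum_j\hat v_j/v_*$ is a.s. finite. It is independent of $\mathcal F_k$, and its law does not depend on $k$.

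By Lemma 4.1(c), we may apply Lemma 4.2 with $b_j=C(\hat v_j+h_j)$ and $\eta=1/4$. For small $v_*$ and large $k$, it shows that no further mismatch occurs with probability at least $1/2$. Together with Step 1, this shows that the conditional probability of finitely many mismatches exceeds a fixed positive number infinitely often. By Lévy's zero–one law, the event has probability one.

*Step 3: the limit misses $x^*$.* Let $\Upsilon_k=\sum_{j\ge k}(B_j/B_k)\,d_{I_j}$. This series converges a.s. because $\mu<0$. It is independent of $\mathcal F_k$, and its law $\pi$ does not depend on $k$. Conditioning on $I_k$ gives

$$N\pi\{y\}=\pi\{2y\}+\sum_{q\ge1}\pi\{y-d_q\}.$$

If $y$ were an atom of greatest mass, then $y-d_1,\ y-2d_1,\dots$ would all have the same mass, which is impossible. So $\pi$ has no atoms.

By Step 2, the iterates a.s. converge to $X_k+\Delta_k\Upsilon_k$ for some $k$. For each $k$, this point equals $x^*$ with probability zero. ∎

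Theorem 5.2 yields a counterexample to Lemma 4.11 and Theorem 4.13 of [16] under all seven assumptions made there. Let $n=3$, and take $X_0$ and $\Delta_0$ rational. Choose $x^*$ so that $1,x_1^*,x_2^*,x_3^*$ are linearly independent over $\mathbb Q$, and set $\sigma^2=1+1/(1+f)$. Both $f$ and $\sigma$ are one-to-one on $\mathbb Q^3$, so candidates never tie and their variances differ.

To make the iterates lie in a compact set, add box constraints. The unconstrained run has a.s. bounded poll sets. For a large enough box, the constrained run therefore agrees with it, and converges to an interior nonstationary point, with probability as close to one as desired.

The gap in [16] is in the proof of Lemma 4.10, which takes the indifference-zone condition to hold eventually. Differences between candidates are $O(\Delta_k)$, and they may vanish faster than $\delta_k$.

## 6 Conclusion

A predetermined sampling schedule must meet two requirements. It must keep pace with the mesh that blind selection would produce, and its resolution must be $o(1/\log k)$. Under A2 and A3, these are necessary and sufficient on smooth strongly convex problems. Under the hypotheses of Theorem 4.8, they also give stationarity without convexity.

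The first requirement disappears when successes enlarge the mesh enough to make $\mu\ge0$. In particular, replacing $\gamma=1$ by $\gamma=2$ in (7) restores convergence in dimensions two to four.

The counterexample already lies in the mixed variable class of [16]. We have not extended the positive results to linear constraints or categorical variables. In those settings, the number of candidates and the number of R&S calls per iteration depend on the current point, so the blind mesh is no longer governed by a single random walk.
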